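# Limits of Folding Linear Programs with Scalings and Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension Reduction via Color Refinement (DRCR) folds a linear program along an equitable partition of its rows and columns. Van der Hulst extended DRCR to scalings by $\pm1$, and asked what can be gained from arbitrary scalings, other primal offsets and dual offsets. We show that it is $\exists\mathbb R$-hard to distinguish programs that can be scaled to fold to one row and one variable from programs in which no scalings and offsets remove a single row or variable. For rational scalings, this distinction is at least as hard as Hilbert's tenth problem over $\mathbb Q$. In contrast, there is a unique coarsest fold over all scalings and offsets if the program and its dual are strictly feasible, or if the program has an optimal solution and no variable with exactly one finite bound. Optimal offsets come from the central path in the first case and from least squares in the second. Given these offsets, the fold is found with a near-linear number of arithmetic operations. If any variable may also be fixed at its offset, the same algorithm finds the best scalings of every linear program for given offsets. Optimizing scalings and offsets together is then NP-hard, even for strictly feasible programs.

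**Keywords:** linear programming, color refinement, equitable partition, matrix scaling, existential theory of the reals

## 1 Introduction

A linear program can often be shrunk by merging variables and constraints that play the same role. Whether this redundancy is visible depends on how the program is written. Changing the unit of a variable, multiplying a row by a constant or adding a row to the objective leaves the problem intact, but may hide all of its symmetry. This work asks how much of the hidden redundancy an algorithm can recover. We first review the most relevant earlier work.

**Folding linear programs**

Grohe, Kersting, Mladenov and Selman [1] introduced DRCR, also known as LP folding. It computes the coarsest equitable partition of a linear program in near-linear time and keeps one row or variable per part. Before that, Mladenov, Ahmadi and Kersting [2] had observed that the logarithmic barrier method respects such partitions. Chen et al. [3] recently implemented folding on GPUs, again for a fixed scaling of the data.

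Van der Hulst [4] extended DRCR to reflections. The resulting algorithm, R-DRCR, translates each variable by a fixed offset and then finds the best scaling of the rows and columns by $\pm1$. Section 7 of [4] leaves three questions about this algorithm open.

1. Can one detect arbitrary row and column scalings that give coarser equitable partitions?
2. Is there a better primal offset, particularly for free and half-open variables?
3. How should one choose a dual offset, which subtracts a combination of the rows from the objective?

**Scalings and offsets in related problems**

Permenter and Parrilo [5] compute a smallest invariant subspace of a conic program, starting from orthogonal projections of the objective and the right-hand side. Our least-squares offsets adapt this idea. Their inner product is fixed, which for a linear program fixes the column scaling. Piazza and Rossi [6] compute in polynomial time the coarsest lumping of a Markov chain whose outgoing rates may be rescaled at each state. Khachiyan [7] showed that it is NP-hard to decide whether a symmetric matrix can be scaled symmetrically to have unit row sums. We are not aware of earlier hardness results for folding under scalings.

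**Contribution**

We address all three questions. A *fold* is a reduction obtained by choosing scalings and offsets and then applying a symmetric equitable partition in the sense of [4].

Our main result is a lower bound with the largest possible gap up to a constant (Theorem 5). From an integer polynomial we construct a linear program with a nonempty bounded feasible region. If the polynomial has a real zero, the program folds to one row and one variable. Otherwise no fold removes anything. The same holds with rational zeros and rational scalings. Thus, unless P = NP, no polynomial-time algorithm can find even a nontrivial fold of every program that folds to a single variable.

Second, we identify two classes of programs on which this obstruction disappears and a unique coarsest fold exists (Corollary 13). If the program and its dual are strictly feasible, a point on the central path is an optimal offset for all scalings at once. Neither feasibility condition suffices alone. If the program has an optimal solution and no half-open variables, least-squares offsets are optimal. They are also optimal for scalings by $\pm1$ on every program with an optimal solution, which answers the second and third questions for R-DRCR.

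Third, we study *weak folds*, which may fix any variable at its offset. For given offsets, the coarsest weak fold over all scalings is found with a near-linear number of arithmetic operations (Theorem 12). It is at least as small as every fold with those offsets, so it gives a way around the main lower bound. This way closes once the offsets are optimized too (Theorem 8). The table summarizes the complexity of finding the smallest reduction.

| What is optimized | Folds | Weak folds |
|---|---|---|
| Scalings, with offsets given | $\exists\mathbb R$-hard | near-linear number of operations |
| Scalings and offsets | $\exists\mathbb R$-hard | NP-hard |
| Scalings and offsets, with primal and dual strictly feasible | near-linear number of operations, given a central point | NP-hard |

**Outline**

Section 2 defines folds and weak folds. Section 3 proves the lower bounds. Section 4 determines optimal offsets, and Section 5 gives the algorithm for scalings. Section 6 discusses limitations and open problems.

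## 2 Dimension Reduction with Scalings and Offsets

We consider the linear program

$$\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u, \tag{$F$}$$

where $A\in\mathbb R^{V\times W}$ and the bounds $\ell_w<u_w$ may be infinite. Let $I_w\subseteq\mathbb R$ be the domain of variable $w$. We call $w$ *boxed*, *half-open* or *free* if it has two, one or no finite bounds. We call $F$ *strictly feasible* if both of the following hold.

- **(S1)** Some $x$ satisfies $Ax=b$ and $\ell<x<u$.
- **(S2)** For some $y$, the entry $(c-A^\top y)_w$ is zero if $w$ is free, positive if only $\ell_w$ is finite, and negative if only $u_w$ is finite.

For a number $t$, let $t^\dagger=1/t$ if $t\neq0$, and let $0^\dagger=0$. We apply $\dagger$ to vectors entrywise. The vector $t|_Q$ agrees with $t$ on $Q$ and is zero elsewhere.

### 2.1 Folds and weak folds

*Scalings* are vectors $r\in\mathbb R^V$ and $d\in\mathbb R^W$ without zero entries. *Offsets* are vectors $\delta\in\mathbb R^W$ and $y\in\mathbb R^V$ with $\ell\le\delta\le u$. They define an equivalent *transformed program*: replace $c$ by $c-A^\top y$, substitute $x_w=\delta_w+d_wx'_w$, and multiply row $v$ by $r_v$. The domain of $x'_w$ is $I'_w=(I_w-\delta_w)/d_w$.

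Let $\mathcal P$ and $\mathcal Q$ be families of disjoint nonempty subsets of $V$ and $W$, called *parts*. Following [4], a row or variable is *unipolar* if it lies in a part, and *bipolar* otherwise. Define

$$S=\operatorname{span}\{d|_Q: Q\in\mathcal Q\},\qquad T=\operatorname{span}\{r|_P:P\in\mathcal P\}.$$

Their images $S^\dagger$ and $T^\dagger$ under $\dagger$ are again subspaces. Indeed, $s\in S^\dagger$ holds exactly if $d_ws_w$ is constant on each part and $s_w=0$ for all bipolar $w$. The space $T^\dagger$ has the same description in terms of $r$.

**Definition 1.** The tuple $(\mathcal P,\mathcal Q,r,d,\delta,y)$ is a *weak fold* of $F$ if the following hold.

- **(F1)** $b-A\delta\in T^\dagger$ and $AS\subseteq T^\dagger$.
- **(F2)** $c-A^\top y\in S^\dagger$ and $A^\top T\subseteq S^\dagger$.
- **(F3)** All variables in a part have the same domain $I'_w$.

It is a *fold* if it also satisfies the following condition.

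- **(F4)** $I'_w=-I'_w$ for every bipolar variable $w$.

We say that it has $|\mathcal P|$ rows and $|\mathcal Q|$ variables. It is *trivial* if every row and every variable forms a part by itself.

By (F3), a part never mixes boxed, half-open and free variables. By (F4), half-open variables are unipolar in every fold.

As an illustration, consider minimizing $x_1+2x_2$ subject to $2x_1+2x_2=3$, $3x_1+12x_2=9$ and $x\geq0$. The scalings $r=(1,\frac13)$ and $d=(1,\frac12)$ give the objective $x'_1+x'_2$ and the rows $2x_1'+x_2'=3$ and $x_1'+2x_2'=3$. Hence this program has a fold with one row and one variable.

Folds are precisely the reductions that the method of [4] can reach after a transformation. To see this, recall that the *split reformulation* replaces each variable by two nonnegative variables $w^+,w^-$ with opposite columns and costs, and each row by two opposite copies $v^+,v^-$. The upper bounds of $w^+$ and $w^-$ are the upper bound and the negated lower bound of $w$. A partition of the split reformulation is *symmetric* if exchanging all signs permutes its classes. The reduced program of [4, Section 3.4] has one row or variable for each pair of exchanged classes.

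**Proposition 2.** *Up to the signs of the scalings, the symmetric equitable partitions of split reformulations of transformed programs give the same families $\mathcal P,\mathcal Q$ as the folds of $F$.*

*Proof.* After negating suitable entries of $r$ and $d$, the exchanged pairs of classes have the form $P^+,P^-$ and $Q^+,Q^-$. This defines $\mathcal P$ and $\mathcal Q$. Matrix sums over the remaining classes vanish identically. If a vector $(t,-t)$ is constant on all classes, then $t$ is constant on each part and zero on the bipolar indices, and conversely. Thus equitability of the matrix, right-hand side and objective amounts to (F1) and (F2). Equitability of the upper bounds gives (F3) and (F4). Conversely, a fold gives a symmetric equitable partition if the two copies of each bipolar index form their own class. ∎

### 2.2 Averaging maps

For a weak fold, define

$$Y=\sum_{Q\in\mathcal Q}\frac{(d|_Q)\,\big((d|_Q)^\dagger\big)^\top}{|Q|},\qquad Z=\sum_{P\in\mathcal P}\frac{(r|_P)^\dagger\,(r|_P)^\top}{|P|},\qquad \varphi(x)=\delta+Y(x-\delta).$$

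The matrices $Y$, $Y^\top$, $Z$ and $Z^\top$ are projections onto $S$, $S^\dagger$, $T^\dagger$ and $T$. In the coordinates $x'$, the map $\varphi$ averages over each part and sets the bipolar variables to zero. The next lemma is the scaled form of the fractional automorphism argument of [1].

**Lemma 3.** *For every weak fold, $\varphi$ maps $\{x:Ax=b\}$ into itself and preserves $c^\top x$ on this set. It also maps $\{x:\ell\le x\le u\}$ into itself. Moreover, $Y^\top$ maps $\{c-A^\top\eta:\eta\in\mathbb R^V\}$ into itself.*

*Proof.* Conditions (F1) and (F2) give $AY=ZAY=ZA$. If $Ax=b$, then $A\varphi(x)=A\delta+Z(b-A\delta)=b$. Consequently,
$$c^\top(\varphi(x)-x)=(c-A^\top y)^\top(Y-I)(x-\delta)=0.$$
The bounds are preserved by (F3) and because $0\in I'_w$. Finally, $Y^\top(c-A^\top\eta)=c-A^\top\big(y+Z^\top(\eta-y)\big)$. ∎

We may therefore restrict $F$ to $\delta+S$, which has dimension $|\mathcal Q|$. There $Ax-b$ lies in $T^\dagger$, so one equation per part of $\mathcal P$ suffices. Thus a weak fold is a valid reduction even if (F4) fails.

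## 3 Lower bounds for folding

To prove a gap, we must rule out every partition under every scaling and offset. We do this with additional rows and variables that force a weak fold to be trivial unless it satisfies prescribed linear equations.

### 3.1 Guarded linear programs

A *core* is a linear program $\min\{c_0^\top x: A_0x+Mz=0\}$ in which each $x_w$ is nonnegative or free, and $z_1,\dots,z_h$ are free. We allow $h=0$. Let $G$ be a matrix whose columns are indexed by the $x$-variables. We require two properties.

- **(G1)** The rows of $[A_0\ \ M]$ are nonzero and pairwise non-parallel.
- **(G2)** The columns of $G$ are nonzero and pairwise non-parallel.

In our constructions, (G1) will be evident. To obtain (G2), we divide the $x$-variables into *groups* of size at least three, and include in $G$ the *group differences* $x_w-x_{w'}$ for all pairs in the same group. The columns of $G$ then have distinct nonempty supports.

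Add a free variable $z_0$, and let $L_1,\dots,L_k$ be the following list of linear forms:

$$z_0,\ z_1,\ \dots,\ z_h,\qquad z_0+z_1+\dots+z_h,\qquad (Gx)_g+z_0\ \text{ for each row } g \text{ of } G.$$

The *guarded program* consists of the core and the *guard rows*

$$L_i+p_i+(i+1)q_i=0,\qquad -1\le p_i,q_i\le1\qquad(i=1,\dots,k).$$

All new variables have cost zero. Vectors indexed by the $x$-variables or by the core rows are padded with zeros when needed.

**Lemma 4.** *In every nontrivial weak fold of a guarded program, all guard rows and all variables $z_j,p_i,q_i$ are bipolar. Consequently, $G\xi=0$ for all $\xi\in S$, $M^\top\rho=0$ for all $\rho\in T$, and $y$ vanishes on the guard rows.*

*Proof.* By (F3), a part containing a boxed variable consists of boxed variables, and $|d_w|$ is constant on it.

*Step 1: if guard row $i$ is unipolar, then $\{i\}$, $\{p_i\}$ and $\{q_i\}$ are parts.* Let $i\in P$ and $s=A^\top(r|_P)\in S^\dagger$. For a guard row $j$, the pair $(s_{p_j},s_{q_j})$ equals $(r_j,(j+1)r_j)$ if $j\in P$, and $(0,0)$ otherwise. Hence $p_i$ lies in a part $Q$, and $|s_w|=|r_i|$ for all $w\in Q$. So $Q$ consists of boxed variables of rows in $P$, with at most one from each row.

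The vector $A(d|_Q)\in T^\dagger$ is therefore nonzero in row $i$, and thus in every row of $P$. It follows that every $j\in P$ is a guard row with
$$|r_i|\in\{|r_j|,\ (j+1)|r_j|\}.$$
The same argument for $q_i$ puts $(i+1)|r_i|$ in this set. Comparing ratios gives $j=i$. Hence $P=\{i\}$, and the parts of $p_i$ and $q_i$ are singletons.

Conversely, suppose that $p_i$ or $q_i$ lies in a part $Q$. Entry $i$ of $A(d|_Q)$ is nonzero, because $|d_w|$ is constant on $Q$ and $i+1>1$. So row $i$ is unipolar.

*Step 2: unipolarity spreads.* By Step 1 and (F2), the coefficient vector of a unipolar guard row lies in $S^\dagger$. Hence all variables in that row are unipolar.

Now suppose that $z_j$ lies in a part $Q$, which must consist of free variables. The guard row with $L_i=z_j$ has no other free variable. So $A(d|_Q)$ is nonzero in this row, and the row is unipolar. Its coefficient vector lies in $S^\dagger$, which forces $Q=\{z_j\}$. By (F1), every row containing $z_j$ is then unipolar.

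The incidence graph between the guard rows and $z_0,\dots,z_h$ is connected. Thus, if one guard row or one of the variables $z_j,p_i,q_i$ is unipolar, then all of them are singleton parts.

*Step 3: in that case the weak fold is trivial.* All guard rows lie in $S^\dagger$. So a bipolar $x$-variable has a zero column in $G$, and two $x$-variables in the same part have parallel columns in $G$. By (G2), every variable is a singleton part. Then every column of $A$ lies in $T^\dagger$. So bipolar rows are zero, and rows in the same part are parallel. By (G1), every core row is a singleton part too.

This proves the first statement. The consequences follow by evaluating $A\xi\in T^\dagger$ on the guard rows, $A^\top\rho\in S^\dagger$ on $z$, and $c-A^\top y\in S^\dagger$ on the variables $p_i$. ∎

### 3.2 Choosing the scalings

Lemma 4 lets us impose linear equations on a vector of scalings and, independently, on its reciprocal. Such equations can express arbitrary arithmetic.

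**Theorem 5.** *Given a multivariate integer polynomial $f$, one can construct in polynomial time a linear program $F_f$ with integer data and a nonempty bounded feasible region such that the following hold for every subfield $K$ of $\mathbb R$.*

1. *If $f$ has a zero over $K$, then $F_f$ has a fold with one row and one variable, with scalings in $K$ and zero offsets.*
2. *Otherwise, every fold of $F_f$ with scalings in $K$ is trivial, whatever its offsets.*

*Proof.* We first rewrite $f=0$ as a system in positive unknowns. Take an arithmetic circuit for $f$ that uses only the constant $1$. Represent each input and gate by two positive unknowns whose difference is its value. The pair of a gate is obtained from earlier pairs by additions and multiplications, as in
$$(a-a')(e-e')=(ae+a'e')-(ae'+a'e).$$
We require the two output unknowns to be equal.

Products reduce to squares through $(a+e)^2=a^2+e^2+2ae$. Squares reduce to reciprocals, as in [8], through
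$$\frac1a=\frac1{a+1}+\frac1{a^2+a}.$$
We introduce an unknown for each intermediate value, and all these values are positive. Finally, we replace the constant $1$ by a positive unknown $\xi_0$. Every equation is now homogeneous and linear, either in the unknowns or in their reciprocals. Any solution can be divided by $\xi_0$, so solvability is unchanged.

Replace each unknown by a group of three copies. Let $G$ contain the group differences and the linear equations, and let $M^\top$ contain the equations on reciprocals. Then $f$ has a zero over $K$ if and only if the following system has a solution over $K$:

$$\xi>0,\qquad G\xi=0,\qquad M^\top\xi^\dagger=0. \tag{1}$$

Let $F_f$ be the guarded program for $G$ and the core
$$\min\{0: x+Mz=0,\ x\ge0\}.$$
The origin is feasible. The guard rows bound $z$, and hence $x$, so the feasible region is bounded.

Suppose that $\xi$ solves (1). Let $Q$ consist of all $x$-variables, with $d=\xi$ on $Q$. Let $P$ consist of all core rows, with $r=\xi^\dagger$ on $P$. Set all other scalings to $1$ and both offsets to zero. By (1), we have $A(d|_Q)=(r|_P)^\dagger$ and $A^\top(r|_P)=(d|_Q)^\dagger$. Since $b=0$ and $c=0$, this gives (F1) and (F2). All variables in $Q$ have domain $[0,\infty)$, and all other domains are symmetric. So $\{P\}$ and $\{Q\}$ define a fold.

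Conversely, consider a nontrivial fold with scalings in $K$. All $x$-variables are unipolar by (F4), and $d$ has constant sign on each of their parts by (F3). Hence the vector $\xi$ with $\xi_w=|d_w|$ on the $x$-variables lies in $S$. Lemma 4 gives $G\xi=0$. The vector $A\xi\in T^\dagger$ equals $\xi$ on the core rows and zero elsewhere. Applying Lemma 4 to $(A\xi)^\dagger\in T$ gives $M^\top\xi^\dagger=0$. Thus $\xi$ solves (1) over $K$. ∎

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP, and deciding whether an integer polynomial has a real zero is $\exists\mathbb R$-complete [9].

**Corollary 6.** *Deciding whether a rational linear program has a nontrivial fold is $\exists\mathbb R$-complete. It is $\exists\mathbb R$-hard to distinguish programs that have a fold with one row, one variable and zero offsets from programs that have only trivial folds. If scalings must be rational, Hilbert's tenth problem over $\mathbb Q$ reduces to this distinction.*

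*Proof.* The hardness statements are Theorem 5 with $K=\mathbb R$ and $K=\mathbb Q$. For membership, encode the parts by variables in $\{0,1\}$. Then (F1)–(F4) and nontriviality form a Boolean combination of polynomial equations and inequalities of polynomial size. ∎

A recent preprint [10], refined in [11], shows that no algorithm decides whether an integer polynomial has a rational zero. Given that result, the distinction in Corollary 6 is undecidable for rational scalings. Nothing else in this work depends on it.

**Remark 7.** Neither (S1) nor (S2) alone removes the hardness. The program $F_f$ satisfies (S2): put $y=-1$ on the core rows, and use the guard rows with $L_i=z_j$ to cancel the resulting cost of each $z_j$.

For (S1), add free variables $\bar x$ and use the core rows $x-\bar x+Mz=0$ with the guard matrix $\operatorname{diag}(G,G)$. For small $\varepsilon>0$, the point with $x=\bar x=\varepsilon\mathbf 1$, $z=0$, $q=0$ and $p_i=-L_i$ shows (S1). A solution of (1) gives a fold with one row and two variables, where $\bar x$ forms a second part scaled by $\xi$. The converse argument is unchanged, because no part mixes $x$ with $\bar x$.

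### 3.3 Choosing scalings and offsets together

The proof of Theorem 5 relies on (F4). Indeed, a weak fold can fix all variables of $F_f$ at zero. To obtain a lower bound for weak folds, we encode Boolean choices in the dual offset.

A *$(\kappa,\mu)$-gadget* has three groups of variables $\alpha,\beta,\gamma$, of sizes $\mu,\kappa,\mu$ and with costs $2,0,2$. Its only row is
$$\sum_{w\in\gamma}x_w-\sum_{w\in\alpha}x_w-\sum_{w\in\beta}x_w=0.$$
A dual offset $\eta$ on this row changes the costs to $2+\eta$, $\eta$ and $2-\eta$. The image of this cost vector under $\dagger$ satisfies the row exactly if $\mu(2-\eta)^\dagger=\mu(2+\eta)^\dagger+\kappa\eta^\dagger$. This holds for $\eta=0$ and fails for $\eta=\pm2$. For all other $\eta$, it reads $2\mu\eta^2=\kappa(4-\eta^2)$. So the solutions are

$$\eta\in\left\{0,\ \pm2\sqrt{\frac{\kappa}{2\mu+\kappa}}\right\}. \tag{2}$$

**Theorem 8.** *Both of the following problems are NP-hard.*

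1. *Among strictly feasible linear programs, distinguish those that have a weak fold with one variable and no rows from those that have only trivial weak folds.*
2. *Among linear programs with a nonempty bounded feasible region, distinguish those that have a fold with three variables and two rows from those that have only trivial weak folds.*

*Proof.* We reduce from positive 1-in-3-SAT, which is NP-complete [12]. It asks for a truth assignment in which each of the given triples of variables has exactly one true member.

*First problem.* The core has a $(4,6)$-gadget for each Boolean variable $i$, and a group $\omega$ of three variables of cost $1$ that occur in no core row. All these variables are nonnegative, and $h=0$. Write $x_\alpha$ for a representative of a group $\alpha$. The matrix $G$ contains the group differences, the gadget rows and the forms

$$6x_{\alpha_i}+x_{\beta_i}-3x_\omega\ \text{ for each } i,\qquad \sum_{i\in C}x_{\beta_i}-x_\omega\ \text{ for each triple } C. \tag{3}$$

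For dual offsets $\eta$ on the gadget rows, let $\xi(\eta)=(c-A^\top\eta)^\dagger$. By (2), the gadget rows vanish at $\xi(\eta)$ exactly if every $\eta_i$ lies in $\{0,\pm1\}$. In that case $\xi(\eta)$ equals $\eta_i$ on $\beta_i$ and $1$ on $\omega$. The first form in (3) vanishes for $\eta_i\in\{0,1\}$ and equals $2$ for $\eta_i=-1$. Thus $G\xi(\eta)=0$ holds exactly if $\eta$ is a satisfying $0/1$ assignment.

In a nontrivial weak fold, $y$ is supported on the gadget rows by Lemma 4. Then $\xi(y)\in S$ by (F2), so $G\xi(y)=0$ and $y$ is a satisfying assignment.

Conversely, let $y$ be a satisfying assignment. Then $\xi(y)\geq0$ and $A\xi(y)=0$. Take $\mathcal P=\emptyset$ and $\delta=0$, and let the support of $\xi(y)$ be the only part, with $d=\xi(y)$ on it. This is a weak fold.

Finally, let $\eta$ be the all-ones vector. This dual offset shows (S2). The vector $\xi(\eta)$ is positive and satisfies the core rows. A small positive multiple of it, with $z_0=0$, $q=0$ and $p_i=-L_i$, shows (S1).

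*Second problem.* We modify the construction as follows. Declare all variables $x_w$ free, and replace (3) by
$$3x_{\alpha_i}+x_{\beta_i}-2x_\omega,\qquad \sum_{i\in C}x_{\beta_i}+x_\omega .$$
For each $w$ and $\sigma\in\{\pm1\}$, add a variable $x_w^\sigma\ge0$ of cost zero and the core row $x_w^\sigma-\sigma x_w=0$. For each $\sigma$, group these variables like the $x_w$, and add their group differences to $G$.

The new rows force all $x_w$ and $x_w^\sigma$ to be zero, so the feasible region is bounded, and it contains the origin. Among $\eta_i\in\{0,\pm1\}$, the first new form vanishes exactly for $\eta_i=\pm1$. Hence $G\xi(\eta)=0$ holds exactly if $\eta$ is a satisfying assignment with $+1$ for true and $-1$ for false.

Given such an assignment, put $y=\eta$, $\delta=0$ and $\xi=\xi(\eta)$. Let $Q_0$ consist of all $x_w$, with $d=\xi$. For $\tau\in\{\pm1\}$, let $Q_\tau$ consist of the variables $x_w^\sigma$ with $\sigma\operatorname{sign}(\xi_w)=\tau$, scaled by $|\xi_w|$. Let $P_\tau$ consist of their core rows, scaled by $1/|\xi_w|$. Then
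$$A(d|_{Q_\tau})=(r|_{P_\tau})^\dagger,\qquad A(d|_{Q_0})=-\sum_{\tau}\tau\,(r|_{P_\tau})^\dagger,\qquad A^\top(r|_{P_\tau})=(d|_{Q_\tau})^\dagger-\tau\,(d|_{Q_0})^\dagger .$$
Also $c-A^\top y=(d|_{Q_0})^\dagger$, and (F3) and (F4) hold. So this is a fold with three variables and two rows.

Conversely, consider a nontrivial weak fold. By Lemma 4 we can write $y=\eta+\eta'$, with $\eta$ supported on the gadget rows and $\eta'$ on the new core rows. Let $\bar s$ be the restriction of $c-A^\top y$ to the variables $x_w^\sigma$. These are the only half-open variables, so $\bar s\in S^\dagger$. The vector $A\bar s^\dagger\in T^\dagger$ vanishes on the guard rows, and therefore equals $-(\eta')^\dagger$. Thus $\eta'\in T$, and (F2) gives
$$c-A^\top\eta=(c-A^\top y)+A^\top\eta'\in S^\dagger .$$
Hence $\xi(\eta)\in S$, and $\eta$ is a satisfying assignment by Lemma 4. ∎

The same gadgets show that strictly feasible programs may need irrational scalings.

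**Example 9.** For each of the first $t$ odd primes $\pi$, take a $(3,\frac32(\pi-1))$-gadget with nonnegative variables. Guard this core with the group differences and the gadget rows. The program has integer data and size polynomial in $t$. By (2), the offsets $\eta=2/\sqrt\pi$ give a positive vector $\xi=(c-A^\top\eta)^\dagger$ with $A\xi=0$. As in the first part of the preceding proof, the program is strictly feasible and has a weak fold with one variable and no rows. All half-open variables are unipolar, so this is a fold.

Now take any nontrivial fold. By Lemma 4 and (2), the offset $\eta$ of the gadget for $\pi$ lies in $\{0,\pm2/\sqrt\pi\}$. Let $Q$ be the part of a variable $w\in\beta$. The gadget row vanishes at $d|_Q$, and $d$ has constant sign on $Q$. So $Q$ contains a variable $w'\in\gamma$ of the same gadget. By (F2), $d_w\eta=d_{w'}(2-\eta)$. Hence $\eta\ne0$ and $d_w/d_{w'}=\pm\sqrt\pi-1$. The scalings therefore generate a field that contains the square roots of $t$ distinct primes, and so has degree at least $2^t$ over $\mathbb Q$.

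## 4 Optimal offsets

We call offsets $(\delta^*,y^*)$ *optimal* for a class of folds if every fold in the class remains a fold when its offsets are replaced by $(\delta^*,y^*)$. Both results in this section use one principle: the averaging map of a fold fixes the unique minimizer of any function that it does not increase.

Let $J$ be the set of variables that are not free. The matrix $Y$ is block diagonal with respect to $J$ and $W\setminus J$. Conditions (F3) and (F4) survive the change from $\delta$ to $\delta^*$ whenever

$$(\delta^*-\delta)|_J\in S. \tag{4}$$

Indeed, the domains in each part are then shifted by a common amount, and the domains of bipolar variables are unchanged. Shifts of this kind also appear in [4, Section 3.5].

### 4.1 Least-squares offsets

For $w\in J$, let $\delta^{\mathcal C}_w$ be the midpoint of $I_w$ if $w$ is boxed, and its finite endpoint if $w$ is half-open. This is the choice made in [4]. Given weights $\theta\in\mathbb R^J_{>0}$, let $x^*$ and $y^*$ solve

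$$\min\Big\{\sum_{w\in J}\frac{(x_w-\delta^{\mathcal C}_w)^2}{\theta_w^2}: Ax=b\Big\},\qquad \min\Big\{\sum_{w\in J}\theta_w^2(c-A^\top y)_w^2:(c-A^\top y)_{W\setminus J}=0\Big\}. \tag{5}$$

Let $\delta^*$ agree with $\delta^{\mathcal C}$ on $J$ and with $x^*$ on the free variables.

**Theorem 10.** *Suppose that $F$ has an optimal solution.*

1. *For $\theta=\mathbf 1$, the offsets $(\delta^*,y^*)$ are optimal for all folds with $d\in\{\pm1\}^W$.*
2. *If $F$ has no half-open variables and $\theta_w=u_w-\ell_w$, then they are optimal for all folds, and every weak fold with these offsets is a fold.*

*Proof.* Both problems in (5) are feasible, the second by linear programming duality. The vectors $x^*_J$ and $s^*=c-A^\top y^*$ are unique by strict convexity.

Consider a fold of the stated kind. In both cases, $|d_w|/\theta_w$ is constant on each part in $J$. With $\Theta=\operatorname{diag}(\theta)$, the nonzero blocks of $\Theta^{-1}Y_{J,J}\Theta$ therefore have the form $\lambda\lambda^\top/|Q|$ with $\lambda\in\{\pm1\}^Q$. So this matrix is an orthogonal projection.

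For $w\in J$, the number $(\delta^{\mathcal C}_w-\delta_w)/d_w$ is the midpoint or the finite endpoint of $I'_w$. Hence (F3) and (F4) give (4). It follows that $\varphi(x)_J-\delta^{\mathcal C}=Y_{J,J}(x_J-\delta^{\mathcal C})$.

By Lemma 3, the maps $\varphi$ and $Y^\top$ preserve feasibility in the two problems (5). By the preceding observations, they do not increase the objectives. Uniqueness now gives $x^*-\delta^*\in S$ and $s^*\in S^\dagger$. Thus $b-A\delta^*=A(x^*-\delta^*)\in T^\dagger$, and (F1)–(F4) hold for the new offsets.

In the second case every domain $I_w-\delta_w^*$ is symmetric, so (F4) holds automatically. ∎

Thus the offset of [4] cannot be improved on boxed and half-open variables as long as $d\in\{\pm1\}^W$. Some linear algebra is unavoidable for the dual offset. The program $\min\{c^\top x:Ax=0,\ -\mathbf 1\le x\le\mathbf 1\}$ has a fold without variables exactly if $A^\top y=c$ is solvable.

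### 4.2 Offsets from the central path

For half-open variables, the bounds do not determine the scaling. We therefore use a function that scaling changes only by a constant. Let $F$ be strictly feasible, and consider the logarithmic barrier function

$$\Phi(x)=c^\top x-\sum_{\ell_w>-\infty}\log(x_w-\ell_w)-\sum_{u_w<\infty}\log(u_w-x_w)$$

on $\{x:Ax=b,\ \ell<x<u\}$. This set is nonempty by (S1). On it, we may replace $c$ by the vector from (S2), which changes $\Phi$ by a constant. Then $\Phi$ is a sum of strictly convex functions of the coordinates $x_w$ with $w\in J$, each tending to infinity at both ends of $I_w$. So a minimizer $x^*$ exists, and $x^*_J$ is unique.

Let $y^*$ be a Lagrange multiplier. With $1/\infty=0$, it satisfies

$$(c-A^\top y^*)_w=\frac1{x^*_w-\ell_w}-\frac1{u_w-x^*_w}\qquad(w\in W). \tag{6}$$

We call $(x^*,y^*)$ a *central point*.

**Theorem 11.** *If $F$ is strictly feasible, then the offsets $(x^*,y^*)$ are optimal for all folds, and every weak fold with these offsets is a fold.*

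*Proof.* Consider a fold, and write $\Phi$ in its coordinates $x'$. Up to a constant, the barrier term of $w$ is the logarithmic barrier of $I'_w$. By (F3), this is the same convex function throughout each part, so averaging does not increase the sum over the part. By (F4), the barrier of a bipolar variable is minimal at $x'_w=0$. Together with Lemma 3, this gives $\Phi(\varphi(x^*))\le\Phi(x^*)$.

Hence $\varphi(x^*)_J=x^*_J$, which is (4) for $\delta^*=x^*$. So (F3) and (F4) survive, and (F1) holds because $b-Ax^*=0$.

Let $\ell'_w$ and $u'_w$ be the endpoints of $I'_w$, and let $x'_w=(x^*_w-\delta_w)/d_w$. For either sign of $d_w$, equation (6) gives
$$d_w(c-A^\top y^*)_w=\frac1{x'_w-\ell'_w}-\frac1{u'_w-x'_w}.$$
The right-hand side is zero for free variables. By (4), (F3) and (F4), it is constant on each part in $J$ and zero for bipolar variables. This proves (F2).

Finally, consider a bipolar variable $w$ in a weak fold with offsets $(x^*,y^*)$. By (F2), both sides of (6) vanish. So $w$ is free, or $w$ is boxed and $x^*_w$ is its midpoint. This is (F4). ∎

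## 5 Detecting the best scalings

We now fix the offsets. R-DRCR decides the sign of an index at the moment it becomes unipolar [4, Section 3.7]. We show that the magnitude of its scaling can be decided at that same moment and never needs revision.

> **Algorithm 1.** Scaled refinement for given offsets $(\delta,y)$.
>
> 1. Start with $\mathcal P=\mathcal Q=\emptyset$ and an empty worklist.
> 2. Call Rows$(b-A\delta)$ and Columns$(c-A^\top y)$.
> 3. While the worklist is nonempty, remove a part from it. For $Q\in\mathcal Q$, call Rows$(A(d|_Q))$. For $P\in\mathcal P$, call Columns$(A^\top(r|_P))$.
> 4. Set all unassigned scalings to $1$.
>
> Rows$(t)$: Split each $P\in\mathcal P$ by the value of $r_vt_v$. Give each bipolar row with $t_v\ne0$ the scaling $r_v=1/t_v$. These rows, if any, form a new part.
>
> Columns$(s)$: Split each $Q\in\mathcal Q$ by the value of $d_ws_w$. Give each bipolar variable with $s_w\neq0$ the scaling $d_w=1/s_w$. Divide these variables into new parts according to $I'_w$.

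The worklist follows Hopcroft's rule [13]. Every new part is added to it. If a part on the worklist is split, it is replaced by all its pieces. If any other part is split, all pieces except one largest piece are added.

We call a weak fold *at least as coarse* as another if each of its parts is a union of parts of the other. It then has at most as many rows and at most as many variables. Let $n=|V|+|W|$, and let $m$ be the number of nonzero entries of $A$.

**Theorem 12.** *Algorithm 1 returns a weak fold that is at least as coarse as every weak fold with offsets $(\delta,y)$. It uses $O((n+m)\log^2n)$ arithmetic operations and comparisons.*

*For rational input and a given integer $B\geq1$, a variant runs in time polynomial in $B$ and the input length. It has the same guarantee against all weak folds with these offsets whose scalings are fractions with numerators and denominators at most $2^B$ in absolute value.*

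*Proof.* First we show that the output is a weak fold. The spaces $S$ and $T$ only grow. After Rows$(t)$ we have $t\in T^\dagger$, and after Columns$(s)$ we have $s\in S^\dagger$. Condition (F3) holds by construction. Between iterations,
$$AS\subseteq T^\dagger+\operatorname{span}\{A(d|_Q):Q\text{ is on the worklist}\}.$$
Splitting preserves this inclusion, because the vector of an omitted piece is $d|_Q$ minus the vectors of the other pieces. The analogous inclusion holds for $A^\top T$. When the worklist is empty, (F1) and (F2) follow.

Next, fix any weak fold with the same offsets, and mark its data with hats. We maintain the following invariant.

> Every current part is a union of hatted parts, and on each of these the ratio $r_v/\hat r_v$ or $d_w/\hat d_w$ is constant.

The invariant gives $d|_Q\in\hat S$ for each current part $Q$. So, by (F1), every argument $t$ of Rows lies in $\hat T^\dagger$. Thus $\hat r_vt_v$ is constant on each hatted part, and $t$ vanishes outside the hatted parts.

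For a hatted part inside a current part, $r_vt_v=(r_v/\hat r_v)(\hat r_vt_v)$ is constant, so the hatted part is not split. The new part is a union of hatted parts, and on each of them $r_v/\hat r_v=1/(\hat r_vt_v)$ is constant. The argument for Columns is the same. In addition, dividing by $I'_w$ splits no hatted part, by (F3) and because $d_w/\hat d_w$ is constant on it. This proves the invariant, and hence the claim on coarseness.

For the operation count, consider the successive parts containing a fixed index that are removed from the worklist. Each has at most half the size of the previous one. So every index and every nonzero entry is scanned $O(\log n)$ times. A call to Rows or Columns sorts and moves only the indices at which its argument is nonzero. This costs $O(\log n)$ operations per scanned entry.

For the variant, we treat each new part as follows before adding it to the worklist. Join two of its indices if the ratio of their scalings has numerator and denominator at most $4^B$ in absolute value. Divide the part into connected components. In each component, multiply the scalings by a common factor so that one of them equals $1$.

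A hatted part whose scalings obey the stated bound lies in a single component, so the invariant survives. Common factors affect neither $S$, $T$ nor (F3). Each scaling is now a product of fewer than $n$ of these ratios, and so has $O(nB)$ bits. All computed numbers therefore have polynomial length. ∎

**Corollary 13.** *Suppose that $F$ is strictly feasible, or that $F$ has an optimal solution and no half-open variables. Then $F$ has a fold that is at least as coarse as every fold, over all scalings and offsets, and its parts are unique. Algorithm 1 computes it from the offsets of Theorem 11 or of Theorem 10(2), respectively. If $F$ is feasible, has rational data and has only boxed variables, this fold can be computed in polynomial time.*

*Proof.* By Theorems 10 and 11, every fold can be given the stated offsets, and every weak fold with these offsets is a fold. Now apply Theorem 12. Two folds that are each at least as coarse as the other have the same parts.

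For the last claim, the problems (5) reduce to rational linear systems. By (F3), $|d_w|$ is proportional to $u_w-\ell_w$ on each new part. So we may normalize it to $d_w=\pm(u_w-\ell_w)$ when the part is created. Each row scaling is then the reciprocal of an entry of $b-A\delta^*$ or of some $A(d|_Q)$, and has polynomial length. ∎

## 6 Discussion

Arbitrary scalings can turn a program that R-DRCR leaves untouched into one with a single variable. Corollary 6 shows that detecting this is $\exists\mathbb R$-hard for the symmetric equitable partitions of [4]. By Corollary 13, such instances with an optimal solution need half-open variables and a failure of strict feasibility to escape a canonical choice of offsets. Our hard instances are easy to solve as linear programs, so the lower bounds concern finding the reduction.

For solvers, Algorithm 1 appears to be the most promising of our results. With the offsets of [4], its reduced program is no larger than the one R-DRCR obtains after any rescaling. We have not tested it on benchmark instances, and its equality tests will need care in floating-point arithmetic. Theorem 11 mainly identifies the limit of the method, since finding a central point requires solving a convex problem on the unfolded program. Example 9 shows that rational scalings cannot always reach this limit.

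Two questions remain open. First, we do not know whether the coarsest weak fold for given rational offsets always has scalings of polynomial bit length. If it does, the variant in Theorem 12 finds it in polynomial time. Second, we have studied a single round of folding. A folded program may fold again, and our results do not determine the complexity of finding the best sequence of folds.
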